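# A worst-case perspective of iterated sampling scores for linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Varma, Singh and Kovačević found the optimal sampling scores for one fixed estimator of a linear model, and left open the joint choice of estimator and scores. For an $n\times p$ data matrix at high noise, we show that their strategy can be improved by a factor of at most $(1+\sqrt n)^2/4$ in estimation and $(1+\sqrt{n/p})^2/4$ in prediction. Both factors are attained. The natural way to collect this gain is to optimize the estimator and the scores in turn. This is the classical multiplicative algorithm of optimal design, which always converges. We prove that it can take exponential time: after $t$ rounds the worst-case estimation factor is still $(1+\sqrt n)^2/4-O(1+\log t)$, on polynomially conditioned matrices that are stable under perturbation. Exponential delay also occurs for matrices with orthonormal columns, and for every Kiefer criterion between D- and A-optimality other than D-optimality itself.

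## I. Introduction

When responses are costly, a linear model is fitted to a few rows of the data matrix, drawn according to sampling scores. Leverage scores are the usual choice, although statistically they do not always beat uniform sampling [2]. Chen et al. [1] studied an estimator, SampleProj, whose decoding matrix does not depend on the sample. They computed its mean square error (MSE) and minimized it over the scores. At high noise, the best scores for prediction are the square roots of the leverage scores. They closed by asking for the best estimator together with an efficient sampling strategy.

Their method suggests an answer: fit the best decoding matrix to the new scores, recompute the scores, and repeat. This alternation is the multiplicative algorithm for A-optimal design [3]–[5], and the high-noise scores of [1] are its first iterate. The interpretation of that algorithm as an alternation is due to Yu [6], who proved monotone convergence; see also [7].

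For D-optimal design, the multiplicative algorithm has error $O(\log n/t)$ after $t$ rounds [8], [9]. For A-optimal design, we know of neither a published global rate nor a superpolynomial lower bound.

For the problem of $\ell_1$ minimization, the related reweighted least squares iteration can fail from exceptional starting points, because a weight that becomes zero stays zero [10]. That cannot happen here, since all scores remain positive. Our construction instead uses a chain of plateaus of geometrically growing length, an idea used by Du et al. [11] for gradient descent on nonconvex functions.

Our contributions are (1) the exact worst-case loss of the strategy of [1] against the joint optimum; (2) a proof that, for estimation, subexponentially many rounds of alternation do not improve even the leading constant of this loss; and (3) an exponential lower bound for perfectly conditioned matrices, which shows that the fast rate for D-optimality fails for criteria arbitrarily close to it.

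## II. Background

Let $X\in\mathbb R^{n\times p}$ have rank $p$ and nonzero rows $x_l^T$. Norms are Euclidean or spectral. We draw indices $l_1,\dots,l_m$ independently from a distribution $\pi$, the *scores*, and observe
$$y_i=x_{l_i}^T\beta^{(0)}+\epsilon_i .$$
The noise has mean zero and variance $\sigma^2$. It is independent across draws, which is the convention under which the MSE formula of [1] is exact. The noise-to-signal ratio is ${\rm NSR}=\sigma^2/\|\beta^{(0)}\|^2$.

Write $M(\pi)=\sum_l\pi_lx_lx_l^T$. Kiefer's criteria are
$$\Phi_q(\pi)=\big({\rm Tr}\,M(\pi)^{-q}\big)^{1/q}\quad(0<q\le1),\qquad \Phi_0(\pi)=\det M(\pi)^{-1/p}.$$
The cases $q=1$ and $q=0$ are A- and D-optimality. We measure scores by
$${\rm gap}_q(\pi)=\Phi_q(\pi)/\min\Phi_q .$$
The multiplicative algorithm with exponent $\lambda$ is
$$\pi^{t+1}_l\propto\pi^t_l\,g_l^{2\lambda},\qquad g_l=\big\|M(\pi^t)^{-(1+q)/2}x_l\big\|. \tag{1}$$
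Unless stated otherwise, $\pi^0$ is uniform. We use the following published result.

**Fact** (Yu [6, Theorems 1 and 2]). If $0\le q\le1$, $0<\lambda<1$ and $\pi^0$ is positive, then ${\rm gap}_q(\pi^t)$ is nonincreasing and tends to $1$.

## III. Iterated Method

### A. Problem Formulation

Let $B=[b_1,\dots,b_n]$ satisfy $BX=I$, with $b_l=0$ whenever $\pi_l=0$. Consider
$$\widehat\beta=\frac1m\sum_{i=1}^m\frac{b_{l_i}y_i}{\pi_{l_i}} .$$
SampleProj is the case $B=X^\dagger$. Every such $B$ is computed before sampling, so it can be reused across tasks. The summands are independent with mean $BX\beta^{(0)}=\beta^{(0)}$, and therefore
$$m\,\mathbb E\|\widehat\beta-\beta^{(0)}\|^2=\sum_l\frac{\|b_l\|^2\big((x_l^T\beta^{(0)})^2+\sigma^2\big)}{\pi_l}-\|\beta^{(0)}\|^2. \tag{2}$$
As ${\rm NSR}\to\infty$, the right side divided by $\sigma^2$ tends to
$$V(B,\pi)=\sum_l\|b_l\|^2/\pi_l .$$
The prediction error $\|X\widehat\beta-X\beta^{(0)}\|^2$ is the estimation error for the matrix $X(X^TX)^{-1/2}$. Prediction is thus the case of orthonormal columns.

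By the Cauchy–Schwarz inequality and the Gauss–Markov theorem,
$$\min_\pi V(B,\pi)=\Big(\sum_l\|b_l\|\Big)^2,\qquad \min_BV(B,\pi)=\Phi_1(\pi). \tag{3}$$
The minimizers are $\pi_l\propto\|b_l\|$ and $b_l=\pi_lM(\pi)^{-1}x_l$. Alternating between them gives (1) with $q=1$ and $\lambda=1/2$. Uniform scores give $B=X^\dagger$, so the high-noise strategy of [1] is the pair $(X^\dagger,\pi^1)$.

The joint optimum is
$$\Phi^*=\min\Phi_1=\min_{BX=I}\Big(\sum_l\|b_l\|\Big)^2 .$$
For Gaussian noise, the Cramér–Rao bound shows that no unbiased estimator, with any scores, has MSE below $\sigma^2\Phi^*/m$.

### B. Statistical Analysis

We determine

- how much can be gained over the strategy of [1] (Theorem 1);
- how much of that gain $t$ rounds can guarantee (Theorem 2); and
- whether perfect conditioning or another criterion prevents exponential delay (Theorem 3).

The proofs are in the appendices.

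**Theorem 1.** Let $q=1$ and $\lambda=1/2$. For every $X$,
$$V(X^\dagger,\pi^1)\le\tfrac14(1+\sqrt n)^2\,\Phi^* .$$
If $X^TX=I$, then
$$V(X^\dagger,\pi^1)\le\tfrac14\big(1+\sqrt{n/p}\big)^2\,\Phi^* .$$
The first bound is attained for every $n$, with $p=1$. The second is attained whenever $p$ divides $n$.

The next theorem shows that almost all of the first loss can survive exponentially many rounds.

**Theorem 2.** Let $q=1$ and $0<\lambda<1$. There is $C=C(\lambda)$ such that, for all $n\ge2p\ge6$, some $\bar X\in\mathbb R^{n\times p}$ with singular values in $[n^{-C},n^C]$ has the following property. Whenever $\|X-\bar X\|\le n^{-C}$ and $\max_l|n\pi^0_l-1|\le n^{-C}$, iteration (1) on $X$ satisfies
$${\rm gap}_1(\pi^t)\ \ge\ \tfrac14(1+\sqrt n)^2-2p\qquad\text{for all } t\le(1+\lambda/5)^{p-3}.$$

For example, $p=\lfloor n/16\rfloor$ keeps the gap above $n/8$ for $2^{\Omega(n)}$ rounds. By the stability statement, the entries may be rounded to $O(\log n)$ bits.

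**Corollary 1.** Let $q=1$, $\lambda=1/2$ and $t\ge1$. With the supremum taken over all data matrices with $n$ rows,
$$\tfrac14(1+\sqrt n)^2-8-21\ln t\ \le\ \sup_X{\rm gap}_1(\pi^t)\ \le\ \tfrac14(1+\sqrt n)^2 .$$

The lower bound also holds at finite noise.

**Corollary 2.** Take $X=\bar X$ and $C=C(1/2)$ from Theorem 2, and let ${\rm NSR}\ge n^{4C}$. Starting from $B=X^\dagger$, minimize (2) alternately over $\pi$ and $B$, with $\beta^{(0)}$ known. After $t\le1.1^{p-3}$ rounds, the MSE is at least $\frac14(1+\sqrt n)^2-2p$ times its minimum over $(B,\pi)$.

We next consider orthonormal columns and general criteria.

**Theorem 3.** Let $0<q\le1$, $0<\lambda<1$ and $p_0=\lceil1/\lambda\rceil+3$. There is $C=C(q,\lambda)$ such that, for all $p\ge p_0$ and $\rho\ge1$, some $X$ with $X^TX=I_p$ and $n\le(p\rho)^C$ rows satisfies
$${\rm gap}_q(\pi^t)\ge\rho\qquad\text{for all } t\le(1+q\lambda/5)^{p-p_0}.$$

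Take $q=1$, $\lambda=1/2$ and $\rho=p$. Iterating the square roots of the leverage scores then leaves the prediction error a factor $n^c$ above the optimum for $\exp(n^c)$ rounds, for an absolute $c>0$ and all large $p$.

In contrast, for $q=0$ every $X$ satisfies
$${\rm gap}_0(\pi^t)\le n^{1/(\lambda(t+1))}. \tag{4}$$
This is a form of the known rate [8], [9], and Appendix E includes the short argument. Among $q\in[0,1]$, a constant gap is therefore guaranteed in polynomially many rounds exactly when $q=0$.

## IV. Worst-Case Evaluation

This section describes the matrices behind Theorems 2 and 3. Fix $q\in(0,1]$ and $\lambda\in(0,1)$.

### A. Synthetic Dataset

Let $k=p-1\ge2$, and let $e_0,\dots,e_k$ be the standard basis. Choose an integer $P\ge k$ and parameters $L,R,c_1,\dots,c_k\in[1,P]$. Put $D=P^\Gamma$ and $\delta=1/D$, where $\Gamma=\Gamma(q,\lambda)$ is a large integer. Let $a_j=De_j$ for $1\le j\le k$. The *template* $\bar X$ has four kinds of rows:

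- the *target* $r=L\big(e_0-\sum_{j=1}^k c_ja_j\big)$;
- the *root* $u=Ra_1$;
- the *anchors* $a_2,\dots,a_k$;
- the *links* $z_j=L(a_j-a_{j-1})$, for $2\le j\le k$.

Each link occurs once. The other rows may be repeated.

Only the target involves coordinate $0$, so estimating that coordinate requires estimating $\sum_jc_ja_j^T\beta^{(0)}$. The root and the links do this far more accurately than the anchors. However, a link appears useless until the preceding link is being sampled. Its score decays while it waits, and its recovery takes time proportional to the wait. The delays therefore multiply along the chain.

The vectors $f_j=c_je_0+\delta e_j$ satisfy $r^Tf_j=0$ and $a_i^Tf_j=\mathbf 1\{i=j\}$. Moreover,
$$I=L^{-1}e_0r^T+\sum_{j=1}^kf_ja_j^T. \tag{5}$$
Substituting $a_j=u/R+(z_2+\dots+z_j)/L$ gives a left inverse that uses no anchors. Since $\sum_j\|f_j\|\le K:=1+\sum_jc_j$, equation (3) yields
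$$\sqrt{\Phi^*(\bar X)}\le K/R+(1+kK)/L. \tag{6}$$

### B. Setup

From here on, $O(x)$ denotes a quantity of norm at most $P^{C_0}x$, and $\Omega(1)$ a number at least $P^{-C_0}$. The constant $C_0$ depends only on $q$ and $\lambda$, and not on $\Gamma$, the round, or the multiplicities of the rows. We choose $\Gamma$ last, so that the fixed positive powers of $\delta$ below absorb these factors.

Call $X$ *close to the template* if each of its rows is within $\delta^3$ of the corresponding row of $\bar X$, where $\bar X$ may be padded with zero rows. Let $\bar M$ denote the matrix $M$ computed from $\bar X$. Template rows have norm $O(D)$, so for every distribution $\pi$,
$$M(\pi)-\bar M(\pi)=O(\delta^2). \tag{7}$$

Let $A_j$ be the total score of the copies of anchor $j$, put $\alpha_j=A_j/c_j$, and let $v_j$ be the score of link $j$. Put $\theta_0=\delta^{q\lambda/4}$ and fix $\theta\in\{\theta_0,2\theta_0\}$. For $2\le j\le k$, call $\pi$ *$j$-quiet* if
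$$v_i/A_k\le\theta^4\quad\text{and}\quad|\ln(\alpha_i/\alpha_k)|\le\theta\qquad\text{for all } j\le i\le k .$$
Finally, put $\mu=q\lambda/5$ and $\Lambda=D^{9\lambda/4}$.

### C. Results

Both lemmas assume that $X$ is close to the template. Neither requires us to track the part of the chain that is already being sampled.

**Lemma 1.** Suppose that $\pi$ is $j$-quiet and ${\rm Tr}\,M(\pi)^{-q}\le P$. Then one round of (1)

1. preserves $|\ln(\alpha_i/\alpha_k)|\le\theta$ for $i\ge j$;
2. multiplies $v_i/A_k$ by at most $\Lambda^{-\mu}$ for $i>j$; and
3. multiplies every $v_i/A_k$ by at most $\Lambda$.

**Lemma 2.** Suppose that $\pi^s$ is $j$-quiet and ${\rm Tr}\,M(\pi^s)^{-q}\le P$. For each $0\le i\le k-j$, there is an integer $T_i\ge\max\{i+1,(1+\mu)^i\}$ such that $\pi^s,\dots,\pi^{s+T_i-1}$ are all $(j+i)$-quiet.

In both theorems, the gap is large whenever the scores are $k$-quiet.

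## V. Conclusions

At high noise, the strategy of [1] can be improved by a factor of about $n/4$ in estimation and $n/(4p)$ in prediction, and by no more. Repeating its optimization step can leave a polynomial loss in place for exponentially many rounds. The obstacle belongs to the iteration, since the joint optimum itself is a second-order cone program [12]. Our examples have growing dimension, and the constants $C$ are not optimized. We do not settle the case of fixed $p$, the exponent $\lambda=1$, or the criteria with $q>1$.

## Appendices

### A. Proof of Theorem 1

For $\eta\in[0,1]$ and $\nu\ge1$, the substitution $\eta=\cos^2\varphi$ gives the standard inequality
$$\eta+\sqrt{(\nu-1)\eta(1-\eta)}\le\tfrac12(1+\sqrt\nu), \tag{8}$$
with equality at $\eta=(1+\nu^{-1/2})/2$.

*Estimation.* Let $t_l$ be the column norms of $X^\dagger$, so that $V(X^\dagger,\pi^1)=(\sum_lt_l)^2$. If $BX=I$, then
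$$\sum_lt_l^2={\rm Tr}(X^TX)^{-1}={\rm Tr}(X^\dagger B^T)\le t_{\max}\sum_l\|b_l\| .$$
Hence $\sum_lt_l/\sqrt{\Phi^*}\le t_{\max}\sum_lt_l/\sum_lt_l^2$. Put $\eta=t_{\max}^2/\sum_lt_l^2$. Cauchy–Schwarz on the other $n-1$ terms bounds this ratio by the left side of (8) with $\nu=n$.

For equality, take the maximizing $\eta$. Let $X$ be a unit column with one entry $\sqrt\eta$ and all others equal. Then $\Phi^*=1/\eta$, and every step is tight.

*Prediction.* Let $X^TX=I$, and let $\eta$ be the mean of the $p$ largest leverage scores $\|x_l\|^2$. All leverage scores sum to $p$, so
$$\sum_l\|x_l\|\le p\sqrt\eta+\sqrt{(n-p)p(1-\eta)} .$$
A product of the leverage scores of $p$ distinct rows is at most $\eta^p$. The Cauchy–Binet formula and the AM–GM inequality give
$$\det M(\pi)\le\eta^p\det\Big(\sum_l\pi_l\frac{x_lx_l^T}{\|x_l\|^2}\Big)\le(\eta/p)^p .$$
Thus $\Phi_1(\pi)\ge p\det M(\pi)^{-1/p}\ge p^2/\eta$ for every $\pi$. Now apply (8) with $\nu=n/p$. Equality holds for the block diagonal matrix formed from $p$ copies of the extremal column of length $n/p$. ∎

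### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Write $M=M(\pi)$, $F=M^{-(1+q)/2}$ and $h=M^{(1-q)/2}e_0$. The trace bound gives $M\succeq P^{-1/q}I$. Hence $F=O(1)$ and
$$g_l=\|F\bar x_l\|+O(\delta^3).$$
Coordinate $0$ of every row is $O(1)$. By Jensen's inequality,
$$P^{-(1-q)/q}\le\|h\|^2\le(e_0^TMe_0)^{1-q}=O(1).$$
By (7),
$$P^{-1/q}\le f_k^TMf_k=A_k+L^2v_k+O(\delta^2). \tag{9}$$
Since $v_k\le\theta^4$, we get $A_k=\Omega(1)$. Quietness then gives $\alpha_i=\Omega(1)$ for $i\ge j$. Also $\alpha_i\le1$.

For $j\le i\le k$, the only template rows not orthogonal to $f_i$ are $a_i$, $z_i$ and $z_{i+1}$. Therefore
$$Mf_i=A_ia_i+Lv_iz_i-Lv_{i+1}z_{i+1}+O(\delta^2), \tag{10}$$
where the term with $z_{k+1}$ is omitted. We apply $F$ to both sides.

On the left, $\|M\|=O(D^2)$ and $\delta^q\le\theta^2$ give
$$FMf_i=c_ih+\delta M^{(1-q)/2}e_i=c_ih+O(\theta^2).$$
On the right, $\sum_l\pi_lg_l^2={\rm Tr}\,M^{-q}\le P$ gives $\pi_lg_l\le\sqrt{P\pi_l}$ for every row. Each link term therefore becomes $O(\theta^2)$. Dividing by $A_i$, we obtain
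$$Fa_i=h/\alpha_i+O(\theta^2)\qquad(j\le i\le k). \tag{11}$$

Every copy of anchor $i\ge j$ thus has $g_l=(\|h\|/\alpha_i)(1+O(\theta^2))$, which is $\Omega(1)$. With primes denoting the next round,
$$\ln(\alpha_i'/\alpha_k')=(1-2\lambda)\ln(\alpha_i/\alpha_k)+O(\theta^2).$$
As $|1-2\lambda|<1$, this proves claim 1.

For $i>j$, (11) applies to both $i$ and $i-1$, so
$$Fz_i=L\,(1/\alpha_i-1/\alpha_{i-1})\,h+O(\theta^2)=O(\theta).$$
Hence $v_i/A_k$ is multiplied by $O(\theta^{2\lambda})=O(\delta^{q\lambda^2/2})$. This is at most $\delta^{9q\lambda^2/20}=\Lambda^{-\mu}$, which proves claim 2.

Every link has $g_l=O(D)$. So $v_i/A_k$ is multiplied by $O(D^{2\lambda})\le\Lambda$, which proves claim 3. ∎

*Lemma 2.* By the Fact, the trace bound holds in all rounds from $s$ on. Take $T_0=1$.

Suppose that $\pi^s,\dots,\pi^{s+T-1}$ are $j'$-quiet, where $j'<k$. By claims 1 and 2, $\pi^{s+T}$ is $(j'+1)$-quiet and has $v_i/A_k\le\Lambda^{-\mu T}\theta^4$ for $i>j'$. Claims 1 and 3 then show, by induction on the integer $\tau\in[0,\mu T]$, that $\pi^{s+T+\tau}$ is $(j'+1)$-quiet with
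$$v_i/A_k\le\Lambda^{\tau-\mu T}\theta^4\qquad(i>j').$$
A $j'$-quiet distribution is also $(j'+1)$-quiet. We may therefore take $T_{i+1}=T_i+\lfloor\mu T_i\rfloor+1$, which gives both lower bounds. ∎

### C. Proofs of Theorem 2 and its corollaries

Let $N=n-2k+1$ and choose
$$P=8n^3,\quad L=4n^3,\quad R=\sqrt N,\quad c_1=c_k=N,\quad c_j=1\ \ (1<j<k).$$
Include anchor $j$ exactly $c_j$ times and every other row once. This gives $n$ rows. Here $K=2N+k-1$ and $(1+kK)/L\le1/(2n)$, so (6) gives
$$\sqrt{\Phi^*(\bar X)}\le(2N+k-\tfrac12)/\sqrt N\le2n. \tag{12}$$
Since $\bar X^T\bar X\succeq\bar M(\pi)$ for all $\pi$, the matrix $G=(\bar X^T\bar X)^{-1}$ has trace at most $4n^2$. Also $\|\bar X\|=O(D)$. Choose $C$ so that the singular value bounds hold and $n^{-C}\le\delta^4$.

Then $X$ is close to the template, and
$$M(\pi^0)^{-1}=nG+O(\delta^2).$$
In particular, ${\rm Tr}\,M(\pi^t)^{-1}\le P$ for all $t$. In round $0$ we have $g_l=n\|G\bar x_l\|+O(\delta)$.

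*The first iterate is quiet.* Let $y=L^{-2}e_0+\sum_jf_j$. Then
$$r^Ty=1/L,\qquad u^Ty=R,\qquad a_j^Ty=1,\qquad z_j^Ty=0 .$$
Hence $\bar X^T\bar Xy=r/L+\sum_jc_ja_j=e_0$, so $y=Ge_0$. Coordinate $0$ of $G\bar x_l$ is therefore $1$ for anchors and $0$ for links.

For $i\ge1$, coordinate $i$ equals $\delta\,a_i^TG\bar x_l$. Its magnitude is at most $\delta$, because the entries of the hat matrix $\bar XG\bar X^T$ lie in $[-1,1]$ and $a_1=u/R$.

So $g_l=n+O(\delta)$ for anchors and $g_l=O(\delta)$ for links. At $\pi^1$ this gives
$$\alpha_j/\alpha_k=1+O(\delta),\qquad v_j/A_k=O(\delta^{2\lambda})\le\delta^\lambda=\theta_0^4 .$$
Thus $\pi^1$ is $2$-quiet with $\theta=\theta_0$. By Lemma 2, $\pi^t$ is $k$-quiet for $1\le t\le(1+\lambda/5)^{p-3}$.

*Quiet scores have a large gap.* Let $w=f_k+R^{-1}\sum_{j<k}f_j$. Every template row other than $z_k$ has inner product at most $1$ in magnitude with $w$, and $|z_k^Tw|\le L$. For $k$-quiet $\pi$, it follows that $w^TM(\pi)w\le1+O(\delta^\lambda)$. Also $e_0^Tw\ge N+\sqrt N$. By Cauchy–Schwarz,
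$$\Phi_1(\pi)\ge e_0^TM(\pi)^{-1}e_0\ge\frac{(N+\sqrt N)^2}{1+O(\delta^\lambda)} .$$
By (7) and (12), $\Phi^*(X)\le(1+O(\delta^2))\Phi^*(\bar X)$. The term $\frac12$ in (12) absorbs both errors, and we obtain
$${\rm gap}_1(\pi)\ge\frac{N(N+\sqrt N)^2}{(2N+k)^2}\ge\frac{(1+\sqrt N)^2}4\Big(1-\frac kN\Big)\ge\frac{(1+\sqrt N)^2}4-k .$$
The function $(1+\sqrt x)^2/4$ has derivative at most $1/2$ for $x\ge1$, and $n-N<2k$. So the gap is at least $(1+\sqrt n)^2/4-2k$. The case $t=0$ follows from monotonicity. ∎

*Corollary 1.* The upper bound follows from Theorem 1, (3) and monotonicity. For the lower bound, take $p=3+\lceil\ln t/\ln1.1\rceil$, so that $2p\le8+21\ln t$. If $2p\le n$, apply Theorem 2. Otherwise the claimed lower bound is negative. ∎

*Corollary 2.* Put $s_l^2=1+(x_l^T\beta^{(0)})^2/\sigma^2$, which lies in $[1,1+n^{-2C}]$. Substitute $\tilde x_l=x_l/s_l$ and $\tilde b_l=s_lb_l$. The constraint becomes $\tilde B\tilde X=I$, and (2) becomes $\sigma^2V(\tilde B,\pi)-\|\beta^{(0)}\|^2$.

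The matrix $B=X^\dagger$ is optimal for $\pi_l^0\propto s_l^2$. The alternation is therefore (1) on $\tilde X$ from this $\pi^0$, and both satisfy the hypotheses of Theorem 2. Subtracting $\|\beta^{(0)}\|^2$ from the current and the optimal value can only increase their ratio. ∎

### D. Proof of Theorem 3

Choose
$$c_j=1,\qquad R=L=\big\lceil(8\rho\,p^{4+1/q})^{1/2}\big\rceil,\qquad P=20k^4L^2 .$$
Repeat the target, the root and each anchor $D$ times. Now $K=p$, so (6) gives $\Phi^*(\bar X)\le4p^4/L^2$. Since $\Phi_q\le p^{1/q}\Phi_1$, every matrix containing these rows satisfies
$$\min\Phi_q\le1/(2\rho). \tag{13}$$

*Making the columns orthonormal.* Let $\kappa=1+\|\bar X\|^2$, and write
$$\kappa I-\bar X^T\bar X=\sum_{i=1}^pd_id_i^T$$
with nonzero orthogonal $d_i$. For an integer $J$ chosen below, append $J^2$ copies of each $d_i/J$. We call these the *small rows*. The resulting matrix has $X^TX=\kappa I$. Dividing it by $\sqrt\kappa$ changes neither the iterates nor the gaps, so we work without this normalization.

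Since $M(\pi^0)$ is a multiple of $I$, we have $\pi_l^1\propto\|x_l\|^{2\lambda}$. Let $w^t$ be $\pi^t$ rescaled so that the template rows have total weight one. Rescaling multiplies all $g_l$ by a common factor, so it does not affect (1). Let $\bar\pi^t$, for $t\ge1$, be the iteration on $\bar X$ alone, started from the restriction of $w^1$. Put $s=\lceil1/\lambda\rceil+1$, and note that $s+1\le k$.

*The iteration without small rows.* There are at most $2kD$ template rows, with norms in $[D,kLD]$. Under $\bar\pi^1$, the target, the root and each anchor therefore have total score at least $1/(2k^3L^2)$.

Equation (5) is a left inverse supported on these $k+1$ classes of rows, with coefficients of squared norm at most $2$. Splitting each coefficient equally among the copies, (3) gives $\Phi_1(\bar\pi^1)\le8k^4L^2$. By monotonicity,
$${\rm Tr}\,\bar M(\bar\pi^t)^{-q}\le p+8k^4L^2\le P/2\qquad(t\ge1). \tag{14}$$
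Under $\bar\pi^1$ the anchors have equal scores, and $v_j/A_k\le(kL)^2\delta\le\theta_0^4$. So $\bar\pi^1$ is $2$-quiet. By Lemma 2, $\bar\pi^s$ is $(s+1)$-quiet with $\theta=\theta_0$.

*The small rows become negligible in $s$ rounds.* In this step, $Q$ denotes a power of $D$ whose exponent depends only on $q$ and $\lambda$. It may increase from line to line, and it does not depend on $J$. Take $J$ to be a sufficiently large fixed power of $D$. We claim that, for $1\le t\le s$,
$$\big|w_l^t/\bar\pi_l^t-1\big|\le QJ^{-2\lambda}\ \text{ on template rows},\qquad w_l^t\le QJ^{-2\lambda t}\ \text{ on small rows}. \tag{15}$$

This holds for $t=1$. Assume that it holds for $t$. The outer products of the small rows sum to at most $\kappa I$, so
$$\|M(w^t)-\bar M(\bar\pi^t)\|\le QJ^{-2\lambda}.$$
By (14), both matrices have their eigenvalues in $[1/Q,Q]$. For $U,W\succeq I/Q$ and $0<\nu\le1$,
$$\|U^{-\nu}-W^{-\nu}\|\le Q^{1+\nu}\|U-W\| .$$
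This follows from the resolvent identity, combined for $\nu<1$ with $U^{-\nu}\propto\int_0^\infty x^{-\nu}(U+xI)^{-1}dx$.

On template rows, the values of $g_l$ in the two iterations therefore differ by at most $QJ^{-2\lambda}$, and both are at least $1/Q$. On small rows, $g_l\le Q/J$. Substitution in (1) gives (15) for $t+1$. There are only $s$ steps, so the exponent of $Q$ stays bounded.

Since $2\lambda s\ge2+2\lambda$, the $pJ^2$ small rows have total weight at most $QJ^{-2\lambda}$ in round $s$. For our choice of $J$, the small rows have norm at most $\delta^3$, and $|\pi_l^s/\bar\pi_l^s-1|\le\delta^2$ on template rows. Consequently:

- $X$ is close to the template padded with zero rows;
- $\pi^s$ is $(s+1)$-quiet with $\theta=2\theta_0$; and
- $M(\pi^s)\succeq\bar M(\bar\pi^s)/2$, so ${\rm Tr}\,M(\pi^s)^{-q}\le P$ by (14).

*The gap.* Lemma 2 shows that $\pi^t$ is $k$-quiet for $t=s$ and for all
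$$s\le t\le(1+\mu)^{k-s-1}=(1+\mu)^{p-p_0}.$$
In these rounds, the identity in (9) gives $f_k^TM(\pi^t)f_k\le2$. Since $e_0^Tf_k=1$,
$$\Phi_q(\pi^t)\ge e_0^TM(\pi^t)^{-1}e_0\ge\tfrac12 .$$
Together with (13), this gives ${\rm gap}_q(\pi^t)\ge\rho$. Monotonicity covers $t<s$. Finally, $n\le2kD+pJ^2\le(p\rho)^C$. ∎

### E. Proof of (4)

Let $\pi^*$ be D-optimal and $M_*=M(\pi^*)$. By the equivalence theorem [13], $x_l^TM_*^{-1}x_l=p$ on the support of $\pi^*$. On that support, $u_l=M_*^{-1/2}x_l/\sqrt p$ are unit vectors with $\sum_l\pi_l^*u_lu_l^T=I/p$.

Put $W=M_*^{1/2}M(\pi^t)^{-1}M_*^{1/2}$, so that $g_l^2/p=u_l^TWu_l$. Jensen's inequality gives both $\sum_l\pi_l^t(g_l^2/p)^\lambda\le1$ and $\ln(u_l^TWu_l)\ge u_l^T(\ln W)u_l$. Hence
$$\sum_l\pi_l^*\ln\frac{\pi_l^{t+1}}{\pi_l^t}\ge\frac\lambda p\ln\det W=\lambda\ln{\rm gap}_0(\pi^t).$$
Summed over rounds $0,\dots,t$, the left side is at most $\ln n$. Monotonicity then gives (4). ∎
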